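# Localized Differences-in-Neighbors: Exact Minimax Error under Smooth Network Interference

Claude

*Autonomous unpublished manuscript*

## Abstract

When units interact through a network, a randomized experiment rarely reveals their outcomes under global treatment or global control. Peng, Ye and Zheng proposed the Differences-in-Neighbors (DN) estimator for this problem. With $N$ units, maximum degree $d$, and outcomes whose second differences are at most $\epsilon$, they bound its bias by $d^2\epsilon$ and its variance by $O(d^4/N)$. We introduce Localized DN (LDN), which uses the same data and assumptions and has bias at most $m^2\epsilon$ for a chosen radius $m$. Its extreme cases are DN and the Horvitz–Thompson estimator. Under fair Bernoulli randomization, we use it to show that the minimax mean squared error over all estimators is of order
$$\min\{1,\ d2^d/N,\ d^2/N+\epsilon^2m_*^4\},$$
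where $m_*$ is an explicit binomial quantile. When $m_*\to\infty$ and the last expression vanishes, the risk is asymptotic to $4d^2/N+\epsilon^2m_*^4$, and this value is attained without knowledge of $\epsilon$. When bias dominates, we also find the leading term of the minimax error for each network and clustering, and for the best design with a given cluster size on each regular network.

## 1 Introduction

Platforms run experiments to learn the average treatment effect (ATE) of launching an intervention to everyone. Under interference this is an extrapolation problem. A typical unit in the experiment has both treated and untreated neighbors, whereas the ATE compares neighborhoods that are entirely treated or entirely untreated.

The Horvitz–Thompson (HT) estimator avoids extrapolation by using only the units whose neighborhoods happen to be unanimous. Its variance is exponential in the degree. The DN estimator of Peng, Ye and Zheng [1] extrapolates linearly from a typical neighborhood. Its variance is polynomial in the degree, and the main theorem of [1] bounds its bias by $d^2\epsilon$.

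That bias does not fall as the population grows. Yet a large population contains many nearly unanimous neighborhoods, from which the extrapolation is much shorter. We show how to use them, and we prove that no estimator can gain more from the data in the worst case.

### 1.1 Contributions

**1. Localized bias.** LDN replaces the bound $d^2\epsilon$ by $m^2\epsilon$ (Theorem 1). The cost in variance is governed by the probability that at most $m$ neighbors of a unit disagree with its treatment (Theorem 2).

**2. Exact minimax risk.** Theorem 3 determines the minimax risk up to universal constants for all $(N,d,\epsilon)$. Its lower bound covers every estimator and every design chosen without seeing the network. For Bernoulli randomization we also obtain the leading constants, with an estimator that needs no tuning. For example, if $N=2^d$ and $\epsilon=d^{-2}$, neither DN nor HT is uniformly consistent in mean square, while LDN has risk $O(d^{-4})$.

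**3. Every clustering.** When bias dominates, the leading term of the minimax error of any given cluster design is the value of an explicit convex program, and LDN attains it (Theorem 5).

**4. The required cluster size.** Suppose $d=N^{o(1)}$ and $\epsilon d^2\in(0,1]$ is fixed. On every $d$-regular network, randomized clusters of size at most $b$ permit error $o(\epsilon d^2)$ if and only if $b\ge(1-o(1))\,d/\log_2N$ (Theorem 6).

### 1.2 Related literature

**DN and low-order models.** The closest work is [1], from which we take the model and the idea of a first-order correction. It gives no minimax lower bound. Cortez-Rodriguez, Eichhorn and Yu [2] and Eichhorn et al. [3] construct unbiased estimators for polynomial outcomes, and [2] also gives lower bounds for that model. Our outcomes may have interactions of every order.

**Fractional exposure.** Counting nearly unanimous neighborhoods as exposed goes back to Ugander et al. [4]. Thiyageswaran, McCormick and Brennan [5] choose the threshold from data. Thresholding alone leaves a bias even for linear outcomes. LDN combines it with a correction that removes every linear term exactly.

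**Minimax theory.** Delarue and Lobel [6] bound first differences and optimize over weights that depend only on a unit's own treatment. Kandiros, Harshaw and Sävje [7] and Karwa and Airoldi [8] allow all estimators but impose no smoothness. In particular, [8] shows that not knowing the interference groups at the design stage can have an exponential cost. Our term $d2^d/N$ reflects the same phenomenon.

**Experiment design.** Viviano et al. [9] optimize clusters for the difference in means. The Conflict Graph Design [10] achieves unbiased estimation with variance $O(d^2/N)$ by coordinating entire neighborhoods. We do not improve that guarantee: our subject is the unit and cluster randomization of [1]. The design used for Theorem 6 borrows the selection of separated focal units from [10] and from ego-cluster designs [11].

**Statistical tools.** LDN is a discrete analogue of local linear boundary correction. Our adaptive rule is a variant of Lepski's method [12]. We also use the variance drop lemma [13], Finner's inequality [14], and the van Trees inequality [15].

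## 2 Problem Formulation

### 2.1 Experimentation under network interference

Let $G$ be an undirected graph on $[N]$ without loops. Node $i$ has neighborhood $\mathcal N_i$ and degree $d_i\le d$, where $2\le d\le N-1$. A design draws $z\in\{0,1\}^N$, and we observe $Y_i=f_i(z)$. As in [1], outcomes depend only on the closed neighborhood, so $f_i(z)=f_i^{z_i}(z_{\mathcal N_i})$. The target is
$$\mathrm{ATE}=\frac1N\sum_{i=1}^N\big(f_i(\vec1)-f_i(\vec0)\big).$$

### 2.2 Outcome model

For distinct $j,k$, write
$$\Delta_{jk}h(z)=h(z^{(1,1)})-h(z^{(1,0)})-h(z^{(0,1)})+h(z^{(0,0)}),$$
where the superscript gives the values substituted for $(z_j,z_k)$. Let $\mathcal F(G,\epsilon)$ consist of the outcome functions satisfying
$$|f_i|\le1,\qquad |\Delta_{jk}f_i^a|\le\epsilon\qquad\text{for all } i,\ a\in\{0,1\},\ j\ne k.$$
These are the hypotheses of Theorems 1 and 2 of [1], with the outcome bound scaled to one.

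The *minimax risk* of a design on $G$ is
$$\inf_T\ \sup_{f\in\mathcal F(G,\epsilon)}\mathsf E(T-\mathrm{ATE})^2 .$$
Here $T$ may be any function of the graph, the design's randomness, and the observed outcomes. Logarithms are natural unless a base is shown.

## 3 The Localized Differences-in-Neighbors Estimator

First let the $z_i$ be independent Bernoulli$(p)$ variables. Put $p_1=p$, $p_0=1-p$, $q_a=1-p_a$, and $\eta_i=z_i/p-(1-z_i)/(1-p)$. The DN estimator is $N^{-1}\sum_iW_i^{\rm DN}Y_i$, where
$$W_i^{\rm DN}=\eta_i+\frac{q_{z_i}}{p_{z_i}}\sum_{j\in\mathcal N_i}\eta_j .$$

**The LDN estimator.** Let $M_i=|\{j\in\mathcal N_i:z_j\ne z_i\}|$ count the neighbors that disagree with $i$. Choose radii $m_i^a\ge0$ and set
$$\alpha_i^a=\Pr(M_i\le m_i^a\mid z_i=a).$$
Define $\mathrm{ATE}_{\rm LDN}=N^{-1}\sum_iW_iY_i$, where, with $a=z_i$,
$$W_i=\frac{\eta_i}{\alpha_i^a}\Big[(1-M_i)\mathbf 1\{M_i\le m_i^a\}+\frac{q_a}{p_a}(d_i-M_i)\mathbf 1\{M_i+1\le m_i^a\}\Big].\tag{1}$$
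Radius $d_i$ gives $W_i^{\rm DN}$. Radius $0$ gives the HT weight for the closed neighborhood.

### 3.1 Summary of Guarantees

Let $\Phi(m)=\Pr(\mathrm{Bin}(d,1/2)\le m)$. The table gives the bounds for $p=1/2$ and a common integer radius.

| Estimator | Bias | Variance |
|---|---|---|
| DN, bounds of [1] | $d^2\epsilon$ | $O(d^4/N)$ |
| LDN, radius $d$ (DN) | $d(d-1)\epsilon/4$ | $4(d+1)^2/N$ |
| LDN, radius $m$ | $m(m-1)\epsilon$ | $16(d+1)d^2/(N\Phi(m))$ |
| LDN, radius $0$ (HT) | $0$ | $4(d+1)2^d/N$ |

### 3.2 Bias

**Theorem 1.** For every $f\in\mathcal F(G,\epsilon)$,
$$\big|\mathrm{ATE}-\mathsf E\,\mathrm{ATE}_{\rm LDN}\big|\le\frac\epsilon N\sum_{i,a}\mathsf E\Big[\binom{M_i}2\,\Big|\,z_i=a,\ M_i\le m_i^a\Big]\le\frac{\epsilon}{2N}\sum_{i,a}(m_i^a)^2 .$$
If $\epsilon\binom d2\le1$, some $f\in\mathcal F(G,\epsilon)$ attains the first inequality.

### 3.3 Proof of Theorem 1

We expand around a realized set of disagreements, using backward differences. These involve only configurations with fewer disagreements, so the expansion stays within the chosen radius. For a set function $h$, define
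$$\mathcal Th(x)=h(x)-\sum_{l\in x}\big(h(x)-h(x\setminus\{l\})\big).$$

**Lemma 1.** If $|\Delta_{ll'}h|\le\epsilon w_lw_{l'}$ for all $l\ne l'$, then
$$|\mathcal Th(x)-h(\emptyset)|\le\epsilon\sum_{\{l,l'\}\subseteq x}w_lw_{l'}.$$

*Proof.* Label $x$ as $[r]$. Telescoping gives
$$\mathcal Th(x)-h(\emptyset)=\sum_{l=1}^r\Big\{\big(h([l])-h([l-1])\big)-\big(h(x)-h(x\setminus\{l\})\big)\Big\}.$$
In the $l$th term, the second increment is obtained from the first by inserting $l+1,\dots,r$ one at a time. Inserting $l'$ changes it by at most $\epsilon w_lw_{l'}$. ∎

Condition on $z_i=a$. Let $X$ be the set of disagreeing neighbors, let $\mu$ be its law, and write $Y_i=h(X)$. Then $h(\emptyset)=f_i(a\vec1)$, and $\mu(y\cup\{l\})=(q_a/p_a)\mu(y)$ for $l\notin y$. Put $\mathcal A=\{x:|x|\le m_i^a\}$. Substituting $y=x\setminus\{l\}$ gives
$$\sum_{x\in\mathcal A}\mu(x)\mathcal Th(x)=\sum_y\mu(y)h(y)\Big[(1-|y|)\mathbf 1\{y\in\mathcal A\}+\frac{q_a}{p_a}\big|\{l\notin y:y\cup\{l\}\in\mathcal A\}\big|\Big].\tag{2}$$
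The bracket is the one in (1). Therefore
$$\mathsf E\big[W_iY_i\mathbf 1\{z_i=a\}\big]=(2a-1)\,\mathsf E[\mathcal Th(X)\mid X\in\mathcal A].$$
Apply Lemma 1 with $w_l=1$, and sum over $i$ and $a$.

For equality, take $f_i=(2z_i-1)\epsilon\binom{M_i}2$ and note that $\mathcal T$ sends $\binom{|x|}2$ to $-\binom{|x|}2$. ∎

### 3.4 Variance analysis

**Theorem 2.** If $|f_i|\le 1$ for all $i$, then
$$\operatorname{Var}(\mathrm{ATE}_{\rm LDN})\le\frac{d+1}{N^2}\sum_i\mathsf EW_i^2\le\frac{(d+1)d^2}{N^2}\sum_{i,a}\frac1{p_a^3\alpha_i^a}.$$

We use a standard fact; see [13].

**Lemma 2.** Let each $U_i$ be a function of some members of a family of independent variables. If each variable is used by at most $D$ of the functions, then $\operatorname{Var}(\sum_iU_i)\le D\sum_i\operatorname{Var}(U_i)$.

*Proof.* Take the orthogonal Hoeffding decompositions $U_i-\mathsf EU_i=\sum_{S\ne\emptyset}U_{i,S}$. For each $S$, at most $D$ of the $U_{i,S}$ are nonzero. Hence $\mathsf E(\sum_iU_{i,S})^2\le D\sum_i\mathsf EU_{i,S}^2$. Sum over $S$. ∎

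*Proof of Theorem 2.* Each treatment enters at most $d+1$ of the terms $W_iY_i$, which gives the first inequality. The bracket in (1) vanishes unless $M_i\le m_i^a$. It lies between $1-d$ and $1+dq_a/p_a\le d/p_a$. Thus $\mathsf EW_i^2\le\sum_ad^2/(p_a^3\alpha_i^a)$. ∎

At $p=1/2$, we have $\mathsf EW_i^2=4(d_i+1)$ for DN and $\mathsf EW_i^2=4\cdot2^{d_i}$ for HT. A common radius $m$ gives $\alpha_i^a\ge\Phi(m)$. Together with Theorem 1, this proves the table.

### 3.5 Minimax risk

Let $R(G)$ be the minimax risk of Bernoulli$(1/2)$ randomization, and let $R^*$ be its maximum over graphs of maximum degree at most $d$. Let $R^{\rm obl}$ be the infimum of the corresponding maximum over all designs. Thus, in $R^{\rm obl}$, the design is chosen before the graph, but the estimator knows the graph.

Define the *critical radius*
$$m_*=\min\big\{m\in\{1,2,\dots\}:\ N\epsilon^2\Phi(m)\ge1\ \text{ or }\ m=\lceil d/2\rceil\big\}.$$

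**Theorem 3.**

(a) There are universal constants $c_1,c_2>0$ such that, for all $N,d,\epsilon$,
$$c_1r\le R^{\rm obl}\le R^*\le c_2r,\qquad r=\min\Big\{1,\ \frac{d2^d}N,\ \frac{d^2}N+\epsilon^2m_*^4\Big\}.$$
The upper bound is attained by LDN or by the zero estimator.

(b) Along any sequence with $m_*\to\infty$ and $d^2/N+\epsilon^2m_*^4\to0$,
$$R^*=(1+o(1))\Big(\frac{4d^2}N+\epsilon^2m_*^4\Big).$$
LDN attains this value. So does an estimator that does not use $\epsilon$.

(c) Along the same sequences, $R(G)\ge(1-o(1))\epsilon^2m_*^4$ uniformly over $d$-regular graphs $G$.

**Proof sketch.** A relatively small change of radius multiplies $\Phi$ by a power of $d$. Just above $m_*$, the variance of LDN is therefore negligible. Just below $m_*$, a quadratic bump in the outcomes is observed too rarely to be detected. Disjoint cliques supply the variance terms. The full proof is in Appendices A.1–A.5.

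If $N=2^d$ and $\epsilon=d^{-2}$, then $m_*=5$ for large $d$, so $R^*\asymp d^{-4}$. In comparison, the worst-case bias of DN tends to $1/4$, and HT has variance of order $d$ on disjoint cliques with $f_i\equiv1$.

If instead $d/\log N\to\infty$ in the setting of (b), Hoeffding's inequality gives $m_*\sim d/2$. DN itself is then asymptotically minimax, and further gains must come from the design.

## 4 Clustering with LDN

Fix a partition $\mathcal C$ of the nodes, and treat its clusters independently with probability $p$. Let $\mathcal K_i$ be the set of clusters that meet $\mathcal N_i$ and do not contain $i$. Write
$$w_{iC}=|C\cap\mathcal N_i|,\qquad s_i=\sum_{C\in\mathcal K_i}w_{iC},\qquad K=\max\{1,\max_i|\mathcal K_i|\}.$$
Let $D$ be the largest number of closed neighborhoods met by one cluster.

Let $X_i\subseteq\mathcal K_i$ be the set of clusters that disagree with $i$, so that $M_i=\sum_{C\in X_i}w_{iC}$. With $a=z_i$ and $\alpha_i^a$ defined as before, the cluster LDN weight is
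$$W_i=\frac{\eta_i}{\alpha_i^a}\Big[(1-|X_i|)\mathbf 1\{M_i\le m_i^a\}+\frac{q_a}{p_a}\big|\{C\in\mathcal K_i\setminus X_i:M_i+w_{iC}\le m_i^a\}\big|\Big].\tag{3}$$
Radius $s_i$ recovers cluster DN.

**Theorem 4.** Cluster LDN satisfies both bias bounds of Theorem 1, and
$$\operatorname{Var}(\mathrm{ATE}_{\rm LDN})\le\frac{DK^2}{N^2}\sum_{i,a}\frac1{p_a^3\alpha_i^a}.$$

*Proof.* A second difference in clusters $C,C'$ telescopes into $w_{iC}w_{iC'}$ second differences in single nodes, as observed in [1]. So Lemma 1 applies with weights $w_{iC}$, and its bound is at most $\epsilon\binom{M_i}2$. Use (2) with $\mathcal A=\{x:\sum_{C\in x}w_{iC}\le m_i^a\}$.

The bracket in (3) vanishes off $\mathcal A$ and is at most $K/p_a$ in absolute value. Lemma 2 gives the variance bound. ∎

For cluster DN, the bias bound of [1] is of order
$$\bar B=\frac1N\sum_iB_i,\qquad B_i=\epsilon s_i^2.$$
We now identify how much of this is unavoidable. Let $\mathrm{kl}(t\|q)$ be the relative entropy between Bernoulli laws, and define
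$$\psi_i^a(\ell)=\min\Big\{\sum_{C\in\mathcal K_i}w_{iC}t_C:\ t\in[0,1]^{\mathcal K_i},\ \sum_{C\in\mathcal K_i}\mathrm{kl}(t_C\|q_a)\le\ell\Big\}.\tag{4}$$

**Theorem 5.** Fix $p\in(0,1)$. Put $\Lambda=\log(N\bar B^2)$ and $\Lambda_i=\log\max\{1,N\bar BB_i\}$. Consider any sequence of graphs, partitions and values of $\epsilon$ with
$$\max_iB_i\le1,\qquad\Lambda\to\infty,\qquad\log(DK)=o(\Lambda).$$
The minimax risk $R(G,\mathcal C)$ of the cluster design satisfies
$$\sqrt{R(G,\mathcal C)}=\frac\epsilon{2N}\sum_{i,a}\psi_i^a(\Lambda_i)^2+O(\gamma\bar B),\qquad\gamma=\Lambda^{-1/4}+\frac{\log(DK)}\Lambda .$$
Cluster LDN attains this bound. The implied constant depends only on $p$.

Setting $t_C=0$ in (4) costs $\log(1/p_a)$. Hence the $\lfloor\Lambda_i/\log(1/p_a)\rfloor$ largest weights can be deleted from $s_i$ when bounding $\psi_i^a(\Lambda_i)$. The bound of [1] discounts only the node's own cluster.

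We can also optimize the clustering. Let $R_b(G)$ be the infimum of the minimax risk over designs that draw a partition into clusters of size at most $b$ and then give each cluster an independent fair coin. The partition may be random and may depend on $G$. Define
$$x(c)=\min\{t\in[0,1/2]:\mathrm{kl}(t\|1/2)\le c\}.$$

**Theorem 6.** Let $G$ be $d$-regular with $\epsilon d^2\le1$, and put $\Lambda=\log(N\epsilon^2d^4)$. If $\Lambda/\log d\to\infty$, then, uniformly in $G$ and in the integer $b\ge1$,
$$\sqrt{R_b(G)}=\epsilon d^2\Big[x\Big(\frac{b\Lambda}d\Big)^2+O(\gamma)\Big],\qquad\gamma=\Lambda^{-1/4}+\frac{\log d}\Lambda .$$

The function $x$ is continuous and vanishes exactly on $[\log2,\infty)$. So error $o(\epsilon d^2)$ is achievable if and only if $b\ge(1-o(1))\,d\log2/\Lambda$. This threshold is the same on every regular network. Theorems 5 and 6 are proved in Appendices A.6 and A.7.

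## 5 Small-World Network: Bias-Variance Analysis

The running example of [1] is a ring lattice of polylogarithmic degree, with some edges rewired into shortcuts. We take $p=1/2$.

### 5.1 Unit-Level Randomization Design

For singleton clusters, Jensen's inequality gives $\psi_i^a(\ell)=d_i\,x(\ell/d_i)$ whenever $d_i\ge1$. The leading term in Theorem 5 therefore depends only on the degrees.

On the lattice, or any other regular graph, fix $\epsilon d^2\in(0,1]$ and let $d$ be polylogarithmic. The worst-case root mean squared errors, in units of $\epsilon d^2$, have the following limits.

| $\lim d/\log_2N$ | $1$ | $2$ | $4$ | $10$ | $\infty$ |
|---|---|---|---|---|---|
| DN | 0.25 | 0.25 | 0.25 | 0.25 | 0.25 |
| LDN (minimax) | 0 | 0.012 | 0.046 | 0.100 | 0.25 |

These are asymptotic values, and convergence to them can be slow.

### 5.2 Clustering Design

Cut the ring into blocks, each of length at least half the lattice degree. Let $r_i$ be the number of shortcuts at $i$. For an integer $k\ge0$, choose $m_i^a=(r_i-k)_+$.

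We have $M_i\le m_i^a$ whenever the two adjacent blocks and the clusters of $\min\{k,r_i\}$ specified shortcut neighbors agree with $i$. Thus $\alpha_i^a\ge2^{-k-2}$, and Theorem 4 gives
$$|\text{bias}|\le\frac\epsilon N\sum_i(r_i-k)_+^2,\qquad\text{variance}\le\frac{2^{k+6}DK^2}N .$$
Already at $k=0$, block boundaries disappear from the bias bound. The cost is a factor of four over our variance bound for cluster DN.

## A Proofs

In A.1–A.5 we write $D=d+1$. Let $T_m$ be LDN with $p=1/2$ and common radius $m$, and put $v_m=16Dd^2/(N\Phi(m))$.

### A.1 Proof of Theorem 3: upper bounds

**Lemma 3.** Let $g(m)=\lceil21+5\sqrt{m\log(m+3)}\,\rceil$. For integers $1\le m\le\lceil d/2\rceil$,
$$\Phi(m-g(m))\le d^{-5}\Phi(m).$$

*Proof.* Write $g=g(m)$. We may assume $g\le m$, since otherwise the left side is zero. Comparing consecutive binomial coefficients gives
$$\frac{\Phi(j)}{\Phi(j-1)}\ge\frac{d+1-j}j\qquad(1\le j\le d).\tag{5}$$
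Multiply over $j=m-t$ for $0\le t<g$, and use $m/(m-t)\ge e^{t/m}$. This yields
$$\log\frac{\Phi(m)}{\Phi(m-g)}\ge g\log\frac{d+1-m}m+\frac{g(g-1)}{2m}.$$
Both terms are nonnegative. If $d\le(m+3)^2$, the second is at least $5\log d$. Otherwise $d>16$ and $(d+1-m)/m\ge\sqrt d-1\ge d^{1/4}$, so the first is at least $5\log d$. ∎

Let $m_+$ be the least positive integer with $m_+-g(m_+)\ge m_*$. Since $g(m)=o(m)$, the ratio $m_+/m_*$ is universally bounded and tends to one as $m_*\to\infty$.

*Case 1: $m_+\le\lceil d/2\rceil$.* Then $m_*<\lceil d/2\rceil$, so $N\epsilon^2\Phi(m_*)\ge1$. Lemma 3 gives $N\epsilon^2\Phi(m_+)\ge d^5$. Thus $T_{m_+}$ has bias at most $\epsilon m_+^2$ and variance at most
$$v_{m_+}\le24\epsilon^2/d^2.\tag{6}$$

*Case 2: $m_+>\lceil d/2\rceil$.* Then $T_d$ has bias at most $\epsilon d^2/4\le\epsilon m_+^2$ and variance at most $4D^2/N$.

In both cases $R^*\le4D^2/N+\epsilon^2(m_+^4+6)$. HT has risk at most $4D2^d/N$, and the zero estimator has risk at most $4$. This proves the upper bounds in (a) and (b).

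### A.2 Proof of Theorem 3: unknown smoothness

Let $\mathcal M=\{m\in\{0,\dots,d-1\}:v_m\le1\}$. For $m\in\mathcal M$, put
$$t_m=d\sqrt{v_m},\qquad I_m=[T_m-2t_m,\ T_m+2t_m].$$
Start at $T_d$ and project successively onto the intervals $I_m$, in decreasing order of $m$. The result $\widehat T$ does not depend on $\epsilon$.

Finner's inequality states that, for nonnegative functions with the dependence structure of Lemma 2, $\mathsf E\prod_iV_i\le\prod_i(\mathsf EV_i^D)^{1/D}$. At radius $m$, the centered terms $W_iY_i-\mathsf EW_iY_i$ are bounded by $8d/\Phi(m)$ and have variance at most $16d^2/\Phi(m)$. Since $e^y\le1+y+y^2$ for $|y|\le1$, we obtain
$$\mathsf Ee^{u(T_m-\mathsf ET_m)}\le e^{u^2v_m}\qquad\text{whenever }|u|v_m\le1 .$$
For $m\in\mathcal M$ we may take $u=\pm v_m^{-1/2}$. Define
$$\Xi=\max_{m\in\mathcal M}\big(|T_m-\mathsf ET_m|-t_m\big)_+,$$
with $\Xi=0$ if $\mathcal M$ is empty. Using $y_+^2\le e^y$ and $\Phi(m)\ge2^{-d}$,
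$$\mathsf E\Xi^2\le2e^{1-d}\sum_{m\in\mathcal M}v_m=O\big(d^4(2/e)^d/N\big)=O(1/N).$$

By Theorem 1, the bias of $T_m$ is at most $b_m=\epsilon\min\{m^2,d^2/4\}$. Hence
$$\operatorname{dist}(\mathrm{ATE},I_m)\le(b_m-t_m)_++\Xi.$$
After projection onto an interval, the error is at most the larger of the previous error and the interval's distance from the ATE.

Now take a sequence as in (b). In Case 1, (6) shows that eventually $m_+\in\mathcal M$ and $t_{m_+}\le5\epsilon$. After projection onto $I_{m_+}$, the error is at most $b_{m_+}+3t_{m_+}+\Xi$. Later projections preserve this bound, because $b_m$ is nondecreasing. The root mean squared error is therefore at most $\epsilon m_+^2+15\epsilon+O(N^{-1/2})$.

In Case 2, put $s=2D/\sqrt N$. Every $t_m$ is at least $ds$.

- If $b_d\le ds$, then $|\widehat T-\mathrm{ATE}|\le|T_d-\mathrm{ATE}|+\Xi$. The root mean squared error is at most $\sqrt{b_d^2+s^2}+O(N^{-1/2})$.
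- If $b_d>ds$, then $|\widehat T-\mathrm{ATE}|\le b_d+|T_d-\mathsf ET_d|+\Xi$. The root mean squared error is at most $(1+1/d)b_d+O(N^{-1/2})$.

Here $b_d\le\epsilon m_+^2$. Since $d\to\infty$ and $m_+\sim m_*\to\infty$, each of the three bounds gives the value in (b).

### A.3 Proof of Theorem 3(c)

Our lower bounds use the fact that worst-case risk is at least the average risk under any prior on $\mathcal F(G,\epsilon)$. Throughout, $\sigma$ is a uniform random sign.

**Lemma 4.** Let $Z,\sigma,\xi_1,\dots,\xi_n$ be independent, where each $\xi_k$ has density $2\cos^2(\pi y)$ on $[-1/2,1/2]$. If $T$ is a function of $Z$ and the variables $\xi_k+\sigma\phi_k(Z)$, then for every constant $B$,
$$\mathsf E(T-\sigma B)^2\ge B^2\,\mathsf E\Big(1-40\sum_k\phi_k(Z)^2\Big)_+.$$

*Proof.* Condition on $Z$, and let $\rho_\pm$ be the densities of the observations given $\sigma=\pm1$. Pointwise minimization, followed by Cauchy–Schwarz, bounds the conditional risk below by
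$$B^2\int\frac{2\rho_+\rho_-}{\rho_++\rho_-}\ge B^2\Big(\int\sqrt{\rho_+\rho_-}\Big)^2.$$
The square root of the noise density has a derivative of $L^2$ norm $\pi$. So the $k$th factor of $\int\sqrt{\rho_+\rho_-}$ lies in $[0,1]$ and is at least $1-2\pi^2\phi_k^2$. The squared product is at least $(1-4\pi^2\sum_k\phi_k^2)_+$. ∎

Let $\beta_m(t)=\frac12(m-t)_+^2$. Its derivative is nondecreasing and 1-Lipschitz, so its second differences lie in $[0,1]$.

**Lemma 5.** Take any graph, any design, and radii with $\epsilon(m_i^a)^2\le1$. The minimax risk is at least
$$\Big(\frac\epsilon{2N}\sum_{i,a}(m_i^a)^2\Big)^2\Big(1-10\epsilon^2\sum_{i,a}(m_i^a)^4\Pr(z_i=a,\ M_i<m_i^a)\Big).$$

*Proof.* The outcomes $f_i(z)=\xi_i+\sigma(2z_i-1)\epsilon\beta_{m_i^{z_i}}(M_i(z))$ belong to $\mathcal F(G,\epsilon)$. Their ATE is $\sigma\frac\epsilon{2N}\sum_{i,a}(m_i^a)^2$. Apply Lemma 4, with $Z$ the randomness of the design. ∎

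For $m_*\ge2$, put $m_-=m_*-g(m_*-1)$. Then $m_-\sim m_*$ as $m_*\to\infty$. Lemma 3 and the minimality of $m_*$ give
$$N\epsilon^2\Phi(m_--1)\le d^{-5}.\tag{7}$$
On a $d$-regular graph, Lemma 5 with all radii equal to $m_-$ eventually yields $R(G)\ge\epsilon^2m_-^4(1-10/d)$. This proves (c).

### A.4 Proof of Theorem 3(a): lower bound

Fix any design. Independently of $z$, place $n=\lfloor N/D\rfloor$ disjoint cliques of size $D$ uniformly at random. They cover a fraction $\lambda\ge1/2$ of the nodes. The other nodes are isolated and have outcome zero. Let $S_k$ be the number of treated nodes in clique $k$, and let $\bar z=N^{-1}\sum_iz_i$. We apply Lemma 4 with both the graph and the design's randomness included in $Z$.

**A linear perturbation.** Give every node of clique $k$ the outcome
$$\tfrac12(\xi_0+\xi_k)+\sigma AS_k/D,\qquad A^2=\min\{1,D/n\}/400.$$
These outcomes are admissible and have ATE $\sigma\lambda A$. They can be computed from the variables $\xi_k+\sigma\phi_k$, $0\le k\le n$, where $\phi_0=2A\bar z$ and $\phi_k=2A(S_k/D-\bar z)$ for $k\ge1$.

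Given $z$, each $S_k$ is hypergeometric with mean $D\bar z$ and variance at most $D/4$. So $\mathsf E\sum_k\phi_k^2\le A^2(4+n/D)\le1/80$. The risk is at least
$$A^2/8\gtrsim\min\{1,d^2/N\}.\tag{8}$$

**A quadratic perturbation.** By exchanging the two treatments, assume $\Pr(\bar z\le1/2)\ge1/2$. For an integer $0\le l<D$, use the outcomes
$$\xi_k+\sigma A\Big(1-\frac{D-S_k}{l+1}\Big)_+^2,\qquad 0\le A\le\tfrac12\min\{1,\epsilon(l+1)^2\}.$$
They are admissible and have ATE $\sigma\lambda A$. When $\bar z\le1/2$, a union bound gives
$$\Pr(D-S_k\le l\mid z)\le\binom Dl2^{-(D-l)}\le2^l\Phi(l).$$
By Lemma 4, the risk is at least $\frac18A^2\big(1-40nA^22^l\Phi(l)\big)$.

Taking $l=0$ and $A^2=\min\{1,\epsilon^2,2^d/n\}/80$ gives a lower bound of order $\min\{1,\epsilon^2,d2^d/N\}$. We use this when $m_*$ is at most a sufficiently large universal constant.

For larger $m_*$, take $l=\lfloor m_*/3\rfloor$ and the largest allowed $A$. Then $2l\le(d+1)/3$ and $2l\le m_--1$. By (5),
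$$2^l\Phi(l)\le\Phi(2l)\le\Phi(m_--1).$$
By (7), $40nA^22^l\Phi(l)\le10/d\le1/2$. So the risk is at least of order $\min\{1,\epsilon^2m_*^4\}$.

In either case the risk is at least a universal multiple of $\min\{1,d2^d/N,\epsilon^2m_*^4\}$. Combining this with (8) proves $R^{\rm obl}\ge c_1r$.

### A.5 Proof of Theorem 3(b): lower bound

The sharp constant requires a single prior that produces both terms, with noise concentrated near $\pm1$.

**The noise.** Fix $\zeta\in(0,1/2)$ and $H>0$. Choose a smooth unimodal probability density $J$, compactly supported in $(-1+\zeta,1-\zeta)$, with
$$\int|J'|=2\max J<(1-2\zeta)^{-1}.$$
Let $\chi$ be a smooth cutoff with values in $[0,1]$, compactly supported in the same interval and equal to one on the support of $J$. Let $\rho$ be the density proportional to $\chi^2(J'^2+\omega)^{1/2}$. Take $\omega>0$ so small that the normalizing integral is at most $(1-2\zeta)^{-1}$.

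The function $\kappa=J/\rho$, extended by zero, is smooth. For $\xi\sim\rho$ we have $\mathsf E\kappa(\xi)=1$.

For small $|t|$, the map $y\mapsto y+t\kappa(y)$ is a diffeomorphism that is the identity off the support of $J$. Let $\rho_t$ be the density of $\xi+t\kappa(\xi)$. Then $\sqrt{\rho_t(y)}$ is smooth in $(t,y)$ and has a fixed compact support. This has two consequences.

- The squared Hellinger distance between $\rho_t$ and its translate by $\phi$ is $O_\zeta(\phi^2)$, uniformly for small $|t|$.
- The Fisher information $I(t)$ of the family $\rho_t$ is continuous. Since $\partial_t\rho_t|_{t=0}=-J'$, we have $I(0)=\int J'^2/\rho\le(1-2\zeta)^{-2}$.

**The prior.** Fix $n=\lfloor N/D\rfloor$ disjoint cliques as in A.4. Now $n\to\infty$, $\lambda\to1$, and $v:=D/n\sim d^2/N\to0$. Draw $\theta$ with density proportional to $\cos^2(\pi\theta/(2H\sqrt v))$ on $[-H\sqrt v,H\sqrt v]$. This density has Fisher information $\pi^2/(H^2v)$.

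Independently draw $\sigma$ and $\xi_1,\dots,\xi_n\sim\rho$. Give every node of clique $k$ the outcome
$$\xi_k+\theta u_k\kappa(\xi_k)+\sigma\phi_k,$$
where
$$u_k=\frac{2S_k}D-1,\qquad\phi_k=\epsilon\big[\beta_{m_-}(D-S_k)-\beta_{m_-}(S_k)\big].$$
The second differences lie in $[-\epsilon,\epsilon]$. The outcomes eventually lie in $[-1,1]$, because $v\to0$ and $B:=\epsilon m_-^2\to0$. Moreover,
$$\mathrm{ATE}=\lambda\Big(\frac{2\theta}n\sum_k\kappa(\xi_k)+\sigma B\Big).$$
This differs from $\tau=2\theta+\sigma B$ by $o(\sqrt v+B)$ in $L^2$. It therefore suffices to bound the risk for $\tau$.

**The risk.** Clipping an estimator $T$ to $[-2H\sqrt v-B,\ 2H\sqrt v+B]$ cannot increase $|T-\tau|$. After clipping, the loss is $O_H(v+B^2)$.

Let $P$ be the joint law of $(\theta,\sigma,z,Y)$. Let $Q$ be the law obtained by deleting $\sigma\phi_k$ from the observations. By subadditivity over cliques and (7), their squared Hellinger distance is
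$$O_\zeta\Big(\mathsf E\sum_k\phi_k^2\Big)=O_\zeta\big(N\epsilon^2d^4\Phi(m_--1)\big)=o(1).$$
So their total variation distance tends to zero. Under $Q$, the sign $\sigma$ is independent of $(\theta,z,Y)$. Consequently
$$\mathsf E_P(T-\tau)^2\ge\mathsf E_Q(T-2\theta)^2+B^2-o(v+B^2).$$

The van Trees inequality [15] applies to a smooth family with information $\mathcal I(\theta)$ and a continuously differentiable prior density that vanishes at its endpoints and has information $\mathcal I_0$. It states that every estimator satisfies $\mathsf E(\hat\theta-\theta)^2\ge1/(\mathsf E\,\mathcal I(\theta)+\mathcal I_0)$.

Under $Q$, since $\mathsf Eu_k^2=1/D$,
$$\mathsf E\,\mathcal I(\theta)=\sum_k\mathsf E\big[u_k^2I(\theta u_k)\big]\le\frac{I(0)+o(1)}v .$$
Hence
$$\mathsf E_Q(T-2\theta)^2\ge\frac{4v}{(1-2\zeta)^{-2}+\pi^2/H^2+o(1)}.$$
Take the limit along the sequence, and then let $\zeta\to0$ and $H\to\infty$. We obtain $R^*\ge(1-o(1))(4v+B^2)$. This completes the proof of Theorem 3. ∎

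### A.6 Proof of Theorem 5

**Lemma 6.** Let $M=\sum_lw_lV_l$, where $w_l\ge0$ and the $V_l$ are independent Bernoulli$(q)$ variables. Put $s=\sum_lw_l$, and define $\psi$ as in (4). For $\ell\ge0$ and $0<\gamma\le1$:

1. $\psi$ is nonincreasing, $\psi\le s$, and $\psi((1-\gamma)\ell)\le\psi(\ell)+\gamma s$.
2. $\Pr(M<\psi(\ell))\le e^{-\ell}$.
3. $-\log\Pr(M\le\psi(\ell)+\gamma s)\le(1+\gamma)\big(\ell+\gamma^{-3}\log\frac1{1-q}+1\big)$.

*Proof.* (1) The first two claims are immediate. For the third, replace an optimal $t$ by $(1-\gamma)t+\gamma q\vec1$ and use convexity of $\mathrm{kl}$.

(2) Suppose the event has probability $\alpha>0$, and let $t$ be the mean of $V$ conditional on it. Then $\sum_lw_lt_l<\psi(\ell)$, so $t$ is infeasible. The conditional law has relative entropy $\log(1/\alpha)$ with respect to the original law. Relative entropy with respect to a product law is at least the sum of the marginal relative entropies. Thus $\log(1/\alpha)\ge\sum_l\mathrm{kl}(t_l\|q)>\ell$.

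(3) Assume $s>0$. Take an optimal $t$ and set $t_l=0$ whenever $w_l>\gamma^3s$. At most $\gamma^{-3}$ coordinates change. The product law $\nu$ with these means has relative entropy at most $\ell+\gamma^{-3}\log\frac1{1-q}$.

Under $\nu$, the variable $M$ has mean at most $\psi(\ell)$ and variance at most $\gamma^3s^2/4$. By Chebyshev's inequality, the event $\mathcal A$ in (3) has $\nu(\mathcal A)\ge1-\gamma/4\ge1/(1+\gamma)$. By data processing, the relative entropy is at least $-\nu(\mathcal A)\log\Pr(\mathcal A)-\log2$. Rearranging gives the claim. ∎

Take $\gamma$ as in Theorem 5, so that $\gamma\to0$. Call $i$ *large* if $B_i\ge\gamma\bar B$. The other nodes contribute at most $\gamma\bar B$ to the claimed formula. Eventually, for every large $i$,
$$\Lambda_i\ge\Lambda+\log\gamma\ge\Lambda/2,\qquad 1\le\gamma^{-3}\le\gamma\Lambda\le2\gamma\Lambda_i .$$
Also, $DK\le e^{\gamma\Lambda}$ and $e^{-\gamma\Lambda}\le\gamma^3$.

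**Upper bound.** For large nodes, choose
$$m_i^a=\psi_i^a((1-c\gamma)\Lambda_i)+\gamma s_i.$$
If $c$ is a sufficiently large constant depending on $p$, Lemma 6(3) gives
$$1/\alpha_i^a\le e^{(1-6\gamma)\Lambda_i}\le N\bar BB_ie^{-3\gamma\Lambda}.$$
For the other nodes choose $m_i^a=s_i$, so that $\alpha_i^a=1$. By Theorem 4 and $1/N=\bar B^2e^{-\Lambda}$, the variance is
$$O\big(e^{2\gamma\Lambda}\bar B^2(e^{-3\gamma\Lambda}+e^{-\Lambda})\big)=O(\gamma^3\bar B^2).$$
Lemma 6(1) gives $m_i^a\le\psi_i^a(\Lambda_i)+(c+1)\gamma s_i$ for large nodes. The bias is therefore at most $\frac\epsilon{2N}\sum_{i,a}\psi_i^a(\Lambda_i)^2+O(\gamma\bar B)$.

**Lower bound.** Apply Lemma 5 with $m_i^a=\psi_i^a((1+\gamma)\Lambda_i)$ for large nodes and $m_i^a=0$ otherwise. These radii are allowed, because $\epsilon(m_i^a)^2\le B_i\le1$. For large nodes, Lemma 6(1) gives $m_i^a\ge\psi_i^a(\Lambda_i)-\gamma s_i$. By Lemma 6(2), the term subtracted in Lemma 5 is at most
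$$10\sum_{i\text{ large}}B_i^2e^{-(1+\gamma)\Lambda_i}\le10e^{-\gamma\Lambda/2}\sum_i\frac{B_i}{N\bar B}=O(\gamma).$$
This gives the matching lower bound. ∎

### A.7 Proof of Theorem 6

The function $x$ is the function $\psi$ for one fair coin of weight one, so Lemma 6(1) applies to it. Eventually $1\le\gamma^{-3}\le\gamma\Lambda$ and $d\le e^{\gamma\Lambda}$.

**Lower bound.** Condition on the partition and on $z_i$. Let $w_0$ be the number of neighbors in $i$'s own cluster. Put $M'=M_i+w_0V_0$, where $V_0$ is a new fair coin. The weights in $M'$ sum to $d$ and are at most $b$. For any $t$ feasible in (4) with these weights, Jensen's inequality gives
$$\mathrm{kl}\Big(\frac1d\sum_lw_lt_l\,\Big\|\,\frac12\Big)\le\frac{b\ell}d .$$
Hence the corresponding $\psi(\ell)$ is at least $d\,x(b\ell/d)$.

Set $m=d\,x(b(1+\gamma)\Lambda/d)$, which does not depend on the partition. By Lemma 6(2),
$$\Pr(M_i<m)\le2\Pr(M'<m)\le2e^{-(1+\gamma)\Lambda}.$$
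Lemma 5 now bounds the risk below by $\epsilon^2m^4(1-20e^{-\gamma\Lambda})$. Since $m/d\ge x(b\Lambda/d)-\gamma$, the lower bound follows.

**Upper bound.** Activate nodes independently with probability $1/(d^2+1)$. Call a node *focal* if it is active and no other node within distance two is active. The probability $P_i$ that $i$ is focal is at least $1/(e(d^2+1))$. Focal nodes have disjoint closed neighborhoods.

For each focal $i$, split $\mathcal N_i$ in a predetermined way into $\lfloor d/b\rfloor$ clusters of size $b$ and at most one smaller cluster. All remaining nodes, including the focal ones, are singletons. Use the estimator
$$T=\frac1N\sum_i\frac{\mathbf 1\{i\text{ is focal}\}}{P_i}\,W_iY_i,$$
where $W_i$ is the weight (3) for this split.

In (4), set $t_C=0$ on the smaller cluster, at cost $\log2<1$, and use a common value on the others. This shows that $\psi_i^a(\ell)\le d\,x(b(\ell-1)/d)$ for $\ell\ge1$.

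Choose $m_i^a=\psi_i^a((1-c\gamma)\Lambda)+\gamma d$, with $c$ a sufficiently large universal constant. Lemma 6 gives
$$m_i^a\le d\big(x(b\Lambda/d)+O(\gamma)\big),\qquad1/\alpha_i^a\le e^{(1-7\gamma)\Lambda}.$$
The proof of Theorem 4 bounds each node's contribution separately. Applying it conditionally on $i$ being focal shows that the bias of $T$ is at most $\epsilon d^2\big(x(b\Lambda/d)^2+O(\gamma)\big)$.

For the variance, give every node in advance its own independent coins, to be used for itself and its neighboring clusters if it becomes focal. The $i$th summand of $T$ then depends only on $i$'s coins and on the activations within distance two of $i$. Each variable enters at most $d^2+1$ summands, and each summand has second moment $O(d^4e^{(1-7\gamma)\Lambda})$. By Lemma 2,
$$\operatorname{Var}(T)=O\big(d^6e^{(1-7\gamma)\Lambda}/N\big)=O\big(\epsilon^2d^4e^{-\gamma\Lambda}\big)=O(\gamma^3\epsilon^2d^4).$$
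This proves the upper bound. ∎
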